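\documentclass[a4paper,10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{xspace}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\submcp}{\textsc{Sub-MCP}\xspace}

\title{\bfseries A Pigeonhole Analysis of\\ Submodular Matroid-Constrained Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bfseries Abstract:}
In submodular matroid-constrained partitioning, a ground set must be divided into $k$ classes that separate some basis of a rank-$k$ matroid, and each class is charged its value under a submodular function. B\'erczi, Chandrasekaran, Kir\'aly and Szabo proved that for symmetric functions, greedily deleting edges of a Gomory--Hu tree gives a $(2-2/k)$-approximation. We give a short proof of this theorem. A matroid version of the pigeonhole principle shows that the $i$th deleted edge weighs no more than the $i$th cheapest class of the optimum, and the theorem follows by summation. No matroid on the tree edges and no comparison solution on the tree are needed. The same argument covers greedy splitting, and yields a single inequality that also implies their guarantees for monotone, general and graph coverage functions.
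\end{quote}

\begin{quote}
{\bfseries Keywords:} Approximation algorithms, Gomory--Hu trees, Greedy splitting, Matroids, Submodular partitioning
\end{quote}

%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%

There are two classical ways to ask for a cheap partition of an edge-weighted graph into $k$ classes. In \emph{Multiway Cut}, the classes must separate $k$ given terminals, while in \emph{$k$-Cut} they only have to be non-empty. Both problems have combinatorial $(2-2/k)$-approximations, due to Dahlhaus et al.~\cite{dahlhaus} and to Saran and Vazirani~\cite{sv}, respectively. Chekuri, Guha and Naor~\cite{cgn} obtained the same factor when the $k$ terminals may be chosen from a given set, and B\'erczi, Kir\'aly and Szabo~\cite{bks} did so when each terminal has its own set of candidates.

The cut function can be replaced by any function $f\colon 2^V\to\bR_+$ that is \emph{submodular}, meaning that $f(A\cap B)+f(A\cup B)\le f(A)+f(B)$ for all $A,B\subseteq V$. Such a function is \emph{symmetric} if it takes equal values on complementary sets, and \emph{monotone} if it never decreases when a set is enlarged. In this setting, Zhao, Nagamochi and Ibaraki~\cite{zni} showed that greedy splitting achieves the factor $2-2/k$ for symmetric and for monotone functions, and the factor $k-1$ in general. For symmetric functions, no constant below $2$ can be achieved with polynomially many evaluations~\cite{santiago}.

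B\'erczi, Chandrasekaran, Kir\'aly and Szabo~\cite{bcks} brought these variants together by allowing the terminals to be any basis of a matroid. They analyzed a Gomory--Hu tree algorithm and a greedy splitting algorithm for this model, by two separate arguments. This note replaces both with one shorter argument.

%%%%%%%%%%%%%%%%
\subsection{Results}
%%%%%%%%%%%%%%%%

The problem introduced in~\cite{bcks} is \emph{Submodular Matroid-constrained Partitioning}.

\begin{center}
\fbox{\begin{minipage}{0.95\linewidth}\small
\submcp\\[0.4ex]
\textbf{Input:} A value oracle for a submodular function $f\colon 2^V\to\bR_+$, and an independence oracle for a matroid $\cM$ of rank $k$ on $V$.\\[0.4ex]
\textbf{Goal:} Minimize $\sum_{j=1}^k f(V_j)$ over the \emph{feasible} partitions $\{V_1,\dots,V_k\}$ of $V$, that is, those for which some basis of $\cM$ has exactly one element in each class.
\end{minipage}}
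\end{center}

For $k=1$ there is only one partition, so we assume $k\ge2$. The \emph{Gomory--Hu tree algorithm} (Algorithm~\ref{alg:gh}) deletes $k-1$ edges from a Gomory--Hu tree of $f$, each time taking a lightest edge whose deletion leaves components with independent representatives. Our main purpose is to reprove the following result.

\begin{thm}[{\cite[Theorem 1]{bcks}}]\label{thm:main}
If $f$ is symmetric, then the Gomory--Hu tree algorithm finds, in polynomial time, a feasible partition whose cost is at most $2-2/k$ times the optimum of \submcp.
\end{thm}

The idea is to sort the optimal classes by cost. At the start of round $i$ the algorithm has only $i$ classes, so two of the first $i+1$ optimal terminals are still together. The pair can be chosen so that the matroid allows any split that separates it, and one of the $i$ cheapest optimal classes separates it. This bounds the cost of round $i$.

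The argument applies equally to the \emph{greedy splitting algorithm} (Algorithm~\ref{alg:split}), and it does not depend on symmetry. For an arbitrary submodular $f\colon 2^V\to\bR_+$, let
\[
g(S)\coloneqq f(S)+f(V\setminus S)-f(V)\qquad(S\subseteq V)
\]
be its \emph{connectivity function}. It is symmetric, submodular and nonnegative, so the Gomory--Hu tree algorithm can be run on it.

\begin{thm}\label{thm:unified}
Let $\cP$ be the output of greedy splitting run on $f$, or of the Gomory--Hu tree algorithm run on $g$. Then $\cP$ is feasible, and every feasible partition $\{V_1^*,\dots,V_k^*\}$ satisfies
\[
\sum_{X\in\cP}f(X)\le f(V)+\Big(1-\frac1k\Big)\sum_{j=1}^k g(V_j^*).
\]
\end{thm}

The approximation factors are read off from this inequality. In the last item below, $f(S)$ is the total weight of the edges with at least one end in $S$, in a graph with nonnegative edge weights.

\begin{cor}\label{cor:factors}
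Both algorithms in Theorem~\ref{thm:unified} approximate \submcp within a factor of
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] $2-2/k$ if $f$ is symmetric,
\item[(b)] $k-1$ in general,
\item[(c)] $2-2/k$ if $f$ is monotone,
\item[(d)] $4/3$ if $f$ is a graph coverage function.
\end{itemize}
\end{cor}

Items (a)--(c) for greedy splitting and item (d) for the Gomory--Hu tree algorithm make up Theorems 2--5 of~\cite{bcks}.

\paragraph{Relation to earlier proofs.}
The proof of Theorem~\ref{thm:main} in~\cite{bcks}, like its predecessor in~\cite{bks}, shows that the algorithm is exactly optimal on the tree, and then converts the true optimum into a solution on the tree. We omit both stages; see Table~\ref{tab:compare}.

The individual ingredients that we use are known. Charging the $i$th greedy cut to the $i$th cheapest optimal class is an idea that we recall from the analysis of Steiner $k$-cut in graphs~\cite{cgn}. The exchange that proves Lemma~\ref{lem:pigeon} occurs inside the proofs of Lemmas 7 and 15 of~\cite{bcks}, and earlier in the textbook proof of Nash-Williams' theorem on images of matroids~\cite[Chapter 42]{schrijver}. Lemma~\ref{lem:cost} is the basic estimate of greedy splitting~\cite{zni,bcks}, and the calculations for Corollary~\ref{cor:factors} are adapted from the same two papers. Our contribution is to apply the exchange directly to \emph{prefixes of the sorted optimal basis}, which makes the surrounding constructions unnecessary. All of these ingredients are proved below. We cite outside results only to define and implement the algorithms.

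\begin{table}[!ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|p{0.56\linewidth}|p{0.35\linewidth}|}
\hline
Step in~\cite{bcks} & In this note\\
\hline
Show that the deletable edge sets form a matroid, so that greedy is optimal on trees (Lemma 7, Corollary 9) & Only one exchange step remains (Lemma~\ref{lem:pigeon})\\
\hline
Build a tree solution from the optimum, and charge it through an oriented auxiliary tree on the terminals (Theorem 10) & Sort the optimal classes\\
\hline
Write the output classes as intersections of tree cuts, and double count (Theorem 10) & Sum Lemma~\ref{lem:cost} over the rounds\\
\hline
For greedy splitting, run a separate induction over all comparison partitions (Lemma 15) & Reuse the same two lemmas, with one fixed partition\\
\hline
\end{tabular}
\caption{The steps of the original analysis and their replacements. The exact results on trees in~\cite{bcks} are of independent interest; we neither use nor reprove them.}
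\label{tab:compare}
\end{table}

%%%%%%%%%%%%%%%%
\section{Preliminaries}
%%%%%%%%%%%%%%%%

\paragraph{Notation.}
We abbreviate $X\cup\{v\}$ and $X\setminus\{v\}$ to $X+v$ and $X-v$. For a set function $h$ and a partition $\cP$ of $V$, let $h(\cP)\coloneqq\sum_{X\in\cP}h(X)$. A set \emph{separates} two elements if it contains exactly one of them. If $S\subseteq V$ separates two elements of a class $W\in\cP$, then \emph{splitting $W$ along $S$} means replacing $W$ by $W\cap S$ and $W\setminus S$, leaving the other classes unchanged.

\paragraph{Matroids.}
We use two properties of the family $\cI$ of independent sets of $\cM$. It is closed under taking subsets, and it satisfies the \emph{augmentation axiom}: if $I,T\in\cI$ and $|I|<|T|$, then $I+t\in\cI$ for some $t\in T\setminus I$.

A \emph{transversal} of a family of disjoint sets consists of one element from each set. We call a partition of $V$ \emph{admissible} if it has an independent transversal. Thus $\{V\}$ is admissible, and the feasible partitions are exactly the admissible ones with $k$ classes. Whether a family of disjoint sets has an independent transversal can be decided in polynomial time by matroid intersection~\cite[Chapter 41]{schrijver}.

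%%%%%%%%%%%%%%%%
\section{Symmetric Submodular Functions}
%%%%%%%%%%%%%%%%

This section contains the whole proof of Theorem~\ref{thm:main}. We first look at a single split, and then sum over the rounds of the algorithm.

%%%%%%%%%%%%%%%%
\subsection{Splitting One Class}
%%%%%%%%%%%%%%%%

The first lemma is a pigeonhole principle that preserves admissibility.

\begin{lem}\label{lem:pigeon}
Let $\cP$ be an admissible partition, and let $T\in\cI$ with $|T|>|\cP|$. Then some class $W\in\cP$ contains distinct elements $s,t\in T$ such that splitting $W$ along any set separating $s$ and $t$ gives an admissible partition.
\end{lem}

\begin{proof}
Choose an independent transversal $I$ of $\cP$ with $|I\cap T|$ maximum, and take $t\in T\setminus I$ with $I+t\in\cI$. Let $W$ be the class of $t$, and let $s$ be the element of $I$ in $W$. Since $I-s+t$ is also an independent transversal of $\cP$, the choice of $I$ forces $s\in T$. After any split of $W$ that separates $s$ and $t$, the set $I+t$ is an independent transversal.
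\end{proof}

The second lemma holds for every submodular $f$, symmetric or not.

\begin{lem}\label{lem:cost}
Splitting a class $W\in\cP$ along $S$ increases $f(\cP)$ by at most $f(S)+f(V\setminus S)-f(V)$.
\end{lem}

\begin{proof}
The increase is $f(W\cap S)+f(W\setminus S)-f(W)$. Add the two submodular inequalities
\begin{align*}
f(W\cap S)-f(W)&\le f(S)-f(W\cup S),\\
f(W\setminus S)&\le f(W\cup S)+f(V\setminus S)-f(V).\qedhere
\end{align*}
\end{proof}

%%%%%%%%%%%%%%%%
\subsection{The Gomory--Hu Tree Algorithm}
%%%%%%%%%%%%%%%%

A \emph{Gomory--Hu tree} of a symmetric submodular function $f$ is a tree $H=(V,E)$ with edge weights $w_H$ that has the following properties.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(G1)] For each $e\in E$ we have $w_H(e)=f(U(e))$, where $U(e)$ is the vertex set of either component of $H-e$.
\item[(G2)] For distinct $s,t\in V$, the least weight of an edge on the $s$--$t$ path of $H$ equals the least value of $f$ on a set separating $s$ and $t$.
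\end{itemize}
Every symmetric submodular function has such a tree, and one can be computed in polynomial time~\cite{gr,queyranne}. Algorithm~\ref{alg:gh} is Algorithm 1 of~\cite{bcks} in our terminology. After computing the tree, it makes fewer than $k|V|$ admissibility tests, so it runs in polynomial time. The choice of the tree and the breaking of ties are arbitrary.

\begin{algorithm}[!ht]
\caption{Gomory--Hu tree algorithm~\cite{bcks}}\label{alg:gh}
\begin{algorithmic}[1]
\Statex \textbf{Input:} A symmetric submodular $f\colon 2^V\to\bR_+$ and a matroid $\cM$ of rank $k$ on $V$.
\Statex \textbf{Output:} A feasible partition.
\State Build a Gomory--Hu tree $(H,w_H)$ of $f$, and set $H_1\gets H$.
\For{$i=1,\dots,k-1$}
\State Let $e_i$ be a lightest edge $e$ of $H_i$ for which the components of $H_i-e$ form an admissible partition.
\State $H_{i+1}\gets H_i-e_i$.
\EndFor
\State Return the partition of $V$ into the components of $H_k$.
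\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cP^*=\{V_1^*,\dots,V_k^*\}$ be any feasible partition, indexed so that $f(V_1^*)\le\dots\le f(V_k^*)$, and let $\{t_1,\dots,t_k\}$ be a basis with $t_j\in V_j^*$. Write $\cP_i$ for the admissible partition formed by the $i$ components of $H_i$.

In round $i$, apply Lemma~\ref{lem:pigeon} to $\cP_i$ and $\{t_1,\dots,t_{i+1}\}$. It gives $t_a,t_b$ with $a<b\le i+1$ in one component of $H_i$, such that deleting any edge of the path between them leaves an admissible partition. So every edge of this path is a candidate for $e_i$, and in particular $e_i$ exists. As $V_a^*$ separates $t_a$ and $t_b$, property (G2) yields
\begin{equation}\label{eq:round}
w_H(e_i)\le f(V_a^*)\le f(V_i^*).
\end{equation}

Deleting $e_i$ splits a class of $\cP_i$ along $U(e_i)$. By Lemma~\ref{lem:cost}, symmetry and (G1), this increases the cost by at most $2w_H(e_i)-f(V)$. The initial cost is $f(V)$, and $V_k^*$ is a most expensive class of $\cP^*$, so
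\[
f(\cP_k)\le 2\sum_{i=1}^{k-1}f(V_i^*)-(k-2)f(V)\le\Big(2-\frac2k\Big)f(\cP^*).\qedhere
\]
\end{proof}

%%%%%%%%%%%%%%%%
\section{Greedy Splitting and General Submodular Functions}
%%%%%%%%%%%%%%%%

We now drop the assumption that $f$ is symmetric. Greedy splitting, stated as Algorithm~\ref{alg:split}, chooses in each round among all admissible splits.

\begin{algorithm}[!ht]
\caption{Greedy splitting algorithm~\cite{zni,bcks}}\label{alg:split}
\begin{algorithmic}[1]
\Statex \textbf{Input:} A submodular $f\colon 2^V\to\bR_+$ and a matroid $\cM$ of rank $k$ on $V$.
\Statex \textbf{Output:} A feasible partition.
\State $\cP_1\gets\{V\}$.
\For{$i=1,\dots,k-1$}
\State Let $\cP_{i+1}$ minimize $f$ among the admissible partitions obtained by splitting one class of $\cP_i$.
\EndFor
\State Return $\cP_k$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
A round takes polynomial time, as noted in~\cite[Remark 14]{bcks}. Enumerate the classes $W\in\cP_i$ and the distinct $x,y\in W$ for which $(\cP_i\setminus\{W\})\cup\{\{x\},\{y\}\}$ has an independent transversal. For each such triple, minimize the submodular function $X\mapsto f(X)+f(W\setminus X)-f(W)$ subject to $x\in X\subseteq W-y$, which can be done in polynomial time~\cite[Chapter 45]{schrijver}. The splits considered in this way are exactly the admissible ones.
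\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:unified}]
Index the classes so that $g(V_1^*)\le\dots\le g(V_k^*)$, and let $\{t_1,\dots,t_k\}$ be a basis with $t_j\in V_j^*$. Both algorithms start at cost $f(V)$, and $\sum_{i<k}g(V_i^*)\le(1-1/k)\sum_{j\le k}g(V_j^*)$. It therefore suffices to show that round $i$ can be carried out and increases the $f$-cost by at most $g(V_i^*)$.

For greedy splitting, apply Lemma~\ref{lem:pigeon} to $\cP_i$ and $\{t_1,\dots,t_{i+1}\}$ to obtain a class $W$ and $t_a,t_b\in W$ with $a<b\le i+1$. Splitting $W$ along $V_a^*$ is admissible, and by Lemma~\ref{lem:cost} it increases the cost by at most $g(V_a^*)\le g(V_i^*)$. The split chosen by the algorithm is at least as good.

For the Gomory--Hu tree algorithm run on $g$, inequality~\eqref{eq:round} with $g$ in place of $f$ reads $g(U(e_i))\le g(V_i^*)$. By Lemma~\ref{lem:cost}, deleting $e_i$ increases the $f$-cost by at most $g(U(e_i))$.
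\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:factors}]
Let $\cP^*=\{V_1^*,\dots,V_k^*\}$ be optimal, and let $\cP$ be the output. By Theorem~\ref{thm:unified},
\[
f(\cP)\le\beta\coloneqq f(V)+(1-1/k)\,g(\cP^*).
\]

(a) Here $g(\cP^*)=2f(\cP^*)-kf(V)$, so $\beta=(2-2/k)f(\cP^*)-(k-2)f(V)\le(2-2/k)f(\cP^*)$.

\smallskip
(b) A nonnegative submodular function is subadditive. Hence $f(V\setminus V_j^*)\le\sum_{\ell\ne j}f(V_\ell^*)$, that is,
\begin{equation}\label{eq:subadd}
g(V_j^*)\le f(\cP^*)-f(V)\qquad(j=1,\dots,k).
\end{equation}
Thus $\beta\le f(V)+(k-1)\big(f(\cP^*)-f(V)\big)\le(k-1)f(\cP^*)$.

\smallskip
(c) Monotonicity gives $g(V_j^*)\le f(V_j^*)$. Adding $k-2$ times this inequality to~\eqref{eq:subadd}, we get
\[
(k-1)\,g(V_j^*)\le(k-2)f(V_j^*)+f(\cP^*)-f(V).
\]
Averaging over $j$ and adding $f(V)$ to both sides yields $\beta\le(2-2/k)f(\cP^*)$.

\smallskip
(d) In this case $g$ is the weighted cut function of the graph. Let $m=f(V)$ be the total edge weight, and let $c$ be the weight of the edges joining different classes of $\cP^*$. Then $f(\cP^*)=m+c$ and $g(\cP^*)=2c$, so $f(\cP)\le m+2c$. Also $f(\cP)\le2m$, since an edge meets at most two classes. Therefore $3f(\cP)\le2(m+2c)+2m=4f(\cP^*)$.
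\end{proof}

\begin{remark}
The inequality $\beta\le(2-2/k)f(\cP^*)$ in (a) and (c) is linear in $f$, and its proofs do not use the optimality of $\cP^*$. Consequently, both algorithms keep the factor $2-2/k$ when $f$ is the sum of two nonnegative submodular functions, one symmetric and one monotone. The algorithms need not know the decomposition.
\end{remark}

\end{document}
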